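\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{myclaim}{Claim}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}
\title{On Cardinality Constraints in the Transportation Problem With Market
Choice and Flexible Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damc{\i}-Kurt, Dey and K\"u\c{c}\"ukyavuz showed that bounding the number of
rejected markets preserves integrality in the transportation problem with
market choice when all demands are $1$ or $2$. We let each market accept any
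quantity between two quotas, and let the bound count only a set of priority
markets. For every finite choice of quotas, with nonnegative rejection
penalties, the problem falls into one of four classes. It is NP-hard, or
polynomial, or equivalent to minimum weight perfect matching with a cardinality
constraint on a subset of edges, or else it is polynomial without the bound but
not with it, unless $\mathrm{FPT}=\mathrm{W}[1]$. The integrality theorem
extends, for nonnegative penalties, to all lower quotas up to $2$, provided that
every market with lower quota $2$ is counted. Our lower bound also shows that,
under standard hypotheses, the randomized algorithm for exact matching extends
to no degree sets other than intervals and parity intervals.
\end{abstract}

\section{Introduction and Main Results}

\subsection{Market Choice With Flexible Demands}

In the transportation problem with market choice (TPMC)~\cite{DDK15}, each
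market either receives its whole demand or is rejected at a penalty. Customers
often tolerate a range of quantities, which leads to the lower and upper quotas
studied in~\cite{ACGMM,CFP}.

Let $G(V_1\cup V_2,E)$ be a bipartite graph. Supplier $i\in V_1$ has integer
capacity $s_i$. Market $j\in V_2$ has integer quotas $1\le l_j\le u_j$, written
in unary, and a rejection penalty $r_j\ge0$. Each unit sent along $(i,j)$ has a
net cost $w_{ij}$, which is negative if the shipment is profitable. With
$z_j=1$ indicating rejection, the problem is
\begin{align}
\min_{x\in\zz_+^{E},\ z\in\{0,1\}^{V_2}}\quad
 &\sum_{(i,j)\in E}w_{ij}x_{ij}+\sum_{j\in V_2}r_jz_j \label{obj}\\
\text{s.t.}\quad
 &l_j(1-z_j)\le\sum_{i}x_{ij}\le u_j(1-z_j) &&\forall j\in V_2,\label{dem}\\
 &\sum_{j}x_{ij}\le s_i &&\forall i\in V_1.\label{sup}
\end{align}
Let $X$ be its feasible set. Given a set $P\subseteq V_2$ of \emph{priority
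markets} and an integer $k$, we append the service level constraint
\begin{equation}\label{card}
\kappa(z):=\sum_{j\in P}z_j\le k .
\end{equation}

Damc{\i}-Kurt, Dey and K\"u\c{c}\"ukyavuz~\cite{DDK14} treated the case
$l_j=u_j\le2$ and $P=V_2$. They proved that \eqref{card} creates no fractional
vertex in $\operatorname{conv}(X)$, so that the constrained problem is
polynomial. They also drew attention to the following problem, whose complexity
they left open.

\medskip\noindent
\textbf{Cardinality-constrained matching (CCM).} Given a graph with integer edge
weights and some edges colored red, find a minimum weight perfect matching with
at most $k$ red edges.
\medskip

For weights written in unary, CCM is solvable in randomized polynomial time by
the method of Mulmuley, Vazirani and Vazirani~\cite{MVV}. So is \emph{exact
matching}, which asks for a perfect matching with exactly $k$ red edges. One may
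therefore hope that whenever \eqref{obj}--\eqref{sup} is tractable, adding
\eqref{card} gives a problem no harder than CCM. We determine when this hope is
justified.

\subsection{Lower Quota $2$ and General Factors}

Suppose that each vertex $v$ of a multigraph has a \emph{degree set}
$B_v\subseteq\zz_+$. A \emph{factor} is an edge set in which every $v$ has
degree in $B_v$. A set is an \emph{interval} if its consecutive elements differ
by $1$, and a \emph{parity interval} if they differ by $2$. It has a \emph{long
gap} if two consecutive elements differ by at least $3$.

If all degree sets are intervals or parity intervals, Tutte-type gadgets reduce
factors to perfect matchings~\cite{Schrijver}. The original edges keep their
costs and colors, and the new edges are uncolored and free. Cornu\'ejols~\cite{Cor}
went beyond these sets and found a factor in polynomial time whenever there is
no long gap. Dudycz and Paluch~\cite{DP} and Kobayashi~\cite{Kob} studied the
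weighted problem. Without long gaps, a minimum cost factor can now be found in
strongly polynomial time~\cite{SP27}.

\begin{observation}[The model is a general factor problem]\label{obs}
Build a multigraph $\Gamma$ as follows.
\begin{itemize}
\item Supplier $i$ is a vertex with degree set $\{0,\dots,s_i\}$.
\item Market $j$ is a vertex with degree set $\{u_j\}$. Each $(i,j)\in E$ gives
$u_j$ parallel edges of cost $w_{ij}$.
\item Market $j$ has a companion $j'$ with degree set
$\{0,\dots,u_j-l_j\}\cup\{u_j\}$. It is joined to $j$ by $u_j$ parallel
\emph{slack edges}. Of these, $l_j$ cost $r_j/l_j$ each and the rest are free.
\end{itemize}
A factor of $\Gamma$ defines a point of $X$ in which market $j$ receives
$u_j-\deg(j')$ units. Since $r\ge0$, this point costs at most as much as the
factor. Conversely, every point of $X$ comes from a factor of the same cost,
because a served market can use free slack edges only.

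If all $l_j\le2$, no degree set has a long gap, so \eqref{obj}--\eqref{sup} is
polynomial.
\end{observation}

\subsection{Main Results}

Fix two finite sets $\cI$ and $\cO$ of quota pairs $(l,u)$. Let $\CC(\cI,\cO)$
be problem \eqref{obj}--\eqref{card} in which the markets inside $P$ take their
quotas from $\cI$, and those outside $P$ from $\cO$. We write $N$ for the size
of an instance and ETH for the exponential time hypothesis~\cite{IPZ}.

\begin{theorem}\label{main}
Exactly one of the following cases applies to $(\cI,\cO)$.
\begin{enumerate}
\item[(i)] Some pair has $l\ge3$. Then $\CC(\cI,\cO)$ is NP-hard.
\item[(ii)] All pairs have $l\le2$, and at least one of $\cI,\cO$ contains no
pair with $l=2$. Then $\CC(\cI,\cO)$ is polynomially solvable.
\item[(iii)] All pairs have $l\le2$, both $\cI$ and $\cO$ contain a pair with
$l=2$, and every such pair has $u=2$. Then $\CC(\cI,\cO)$ is polynomially
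equivalent to CCM.
\item[(iv)] All pairs have $l\le2$, both $\cI$ and $\cO$ contain a pair with
$l=2$, and some such pair has $u\ge3$. Then $\CC(\cI,\cO)$ has no polynomial
algorithm unless $\mathrm{FPT}=\mathrm{W}[1]$, and no algorithm with running
time $N^{o(\log N/\log\log N)}$ unless ETH fails. This holds even with unit
supplies, $r=0$ and costs written in unary.
\end{enumerate}
\end{theorem}

The new content lies in cases (ii) and (iv). Every instance in case (iv) becomes
polynomial if $P$ is replaced by $\emptyset$, and also if it is replaced by
$V_2$. The second assertion is part of the next theorem, which is the main
ingredient of case (ii).

\begin{theorem}\label{integral}
Suppose that $l_j\le2$ for all $j$, and that every market with $l_j=2$ belongs
to $P$. Let $w$ be arbitrary and $r\ge0$. If the linear program
\[
\min\{w^{\top}x+r^{\top}z:\ (x,z)\in\operatorname{conv}(X),\ \kappa(z)\le k\}
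\]
is feasible, then it has an optimal solution in $X$. One can find such a
solution, or detect infeasibility, in polynomial time.
\end{theorem}

When $l_j=u_j$, the variable $z_j$ is an affine function of $x$, so the
condition $r\ge0$ is no restriction. Theorem~\ref{integral} therefore contains
the integrality theorem of~\cite{DDK14}. In another direction, the minimum cost
is known to be convex in the cardinality for matroid parity~\cite{MP26}. That
result concerns pairs that are taken whole, and does not address markets that
accept two or three units.

The assumption on $P$ cannot be dropped.

\begin{example}
Place four unit suppliers on a cycle. Between each two neighbors put a market
with quotas $(2,2)$. Let $P$ consist of two opposite markets, and let $r=0$ and
$k=1$. A unit costs $-2$ at a priority market and $-3$ elsewhere. The best costs
with $\kappa=0,1,2$ are $-8,-4,-12$. So the integer optimum is $-8$, while the
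linear program attains $-10$.
\end{example}

The construction for case (iv) has two consequences outside transportation. For
a family $\cB$ of degree sets, the \emph{exact $\cB$-factor problem} asks
whether a multigraph with degree sets from $\cB$ has a factor with exactly $k$
red edges.

\begin{theorem}\label{exact}
Let $\cB$ be a finite family of nonempty finite subsets of $\zz_+$ with
$\{1\}\in\cB$.
\begin{enumerate}
\item[(a)] If every member is an interval or a parity interval, the exact
$\cB$-factor problem is polynomially equivalent to exact matching.
\item[(b)] If some member has a long gap, the problem is NP-hard.
\item[(c)] Otherwise it is $\mathrm{W}[1]$-hard with parameter $k$, and it has
no $N^{o(\log N/\log\log N)}$ algorithm unless ETH fails.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are classical and are included to complete the list. Our
reductions are deterministic, so the randomized forms of the two hypotheses also
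exclude randomized algorithms. Under either of them, the theorem of~\cite{MVV}
stops exactly at intervals and parity intervals, although the weighted problem
is polynomial for all sets without long gaps.

Budgeted matching has a PTAS~\cite{BBGS} and even an efficient one~\cite{DKS23},
that is, a scheme with running time $f(1/\varepsilon)N^{O(1)}$. This does not
extend either.

\begin{corollary}\label{budget}
Given nonnegative integer edge profits and costs, consider maximizing the profit
of a subgraph with all degrees in $\{0,2,3\}$, subject to a budget on its cost.
This problem has no efficient PTAS unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{corollary}

The closest lower bounds that we know for one linear side constraint concern
matroids given by oracles~\cite{DKS24}. Our instances are explicit graphs with
fixed local constraints. We start from the hardness of sparse constraint
networks, due to Marx~\cite{Marx}, in the form proved with Bene\v{s} networks
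in~\cite{CDNW}. Merging several counting conditions by binary digits is a
standard device. The point here is that a single bound forces logarithmically
many triples to be taken whole, even though the model always allows two thirds
of a triple.

Two questions remain unanswered. We do not settle the complexity of CCM, and
hence of case (iii). We also do not know whether case (iv) is NP-hard or
solvable in quasi-polynomial time.

\section{Proof of Theorem~\ref{integral}}\label{sec:int}

The proof in~\cite{DDK14} exchanges parts of two optimal solutions. With
flexible demands the exchange can leave a market with a single unit, which is
infeasible. We use one-sided improvements instead.

For $b\in B$, define the \emph{level}
\[
\lev_B(b)=|\{a\in B:\ a<b,\ a+1\in B\}|.
\]
If $B$ has no long gap, the elements of a given level form a maximal parity
interval of $B$.

\begin{proposition}[Dudycz and Paluch~\cite{DP}; see also~\cite{Kob}]\label{dp}
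Suppose that no degree set has a long gap, and let the edge costs be arbitrary.
If a factor $F$ does not have minimum cost, then there is a cheaper factor $F'$
with
\[
\sum_v\bigl|\lev_{B_v}(\deg_{F'}v)-\lev_{B_v}(\deg_Fv)\bigr|\le2 .
\]
\end{proposition}

Parallel edges cause no difficulty. They can be subdivided by vertices with
degree set $\{0,2\}$, and such vertices have only one level.

For $(x,z)\in X$, put $y_i=\sum_jx_{ij}$ and $d_j=\sum_ix_{ij}$. Let $e_j=d_j$
if $l_j=1$, and $e_j=\max\{d_j,2\}$ if $l_j=2$. We call $(y,e)$ the
\emph{profile} of $(x,z)$. Two points of $X$ are \emph{neighbors} if their
profiles are at $\ell_1$-distance at most $2$.

\begin{myclaim}\label{c:improve}
For any $w$ and any $r\ge0$, a point of $X$ that is not optimal for
\eqref{obj}--\eqref{sup} has a cheaper neighbor.
\end{myclaim}
\begin{proof}
Represent the point by a factor of $\Gamma$ of the same cost. This factor is not
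optimal. The level of supplier $i$ is $y_i$, that of market $j$ is $0$, and that
of $j'$ is $u_j-e_j$. Apply Proposition~\ref{dp}, and convert the new factor to
a point of $X$ by Observation~\ref{obs}.
\end{proof}

\begin{myclaim}\label{c:lip}
The number $\kappa(z)$ is determined by the profile. For two neighbors it
differs by at most $1$.
\end{myclaim}
\begin{proof}
Since $\sum_iy_i=\sum_jd_j$, twice the number of served priority markets is
\[
2\bigl(|P|-\kappa(z)\bigr)=\sum_{i\in V_1}y_i+\sum_{j\in V_2}\psi_j,
\qquad
\psi_j=\begin{cases}2-d_j&\text{if $j\in P$ and $d_j>0$,}\\
-d_j&\text{otherwise.}\end{cases}
\]
We express $\psi_j$ through $e_j$.
\begin{itemize}
\item If $j\notin P$, then $l_j=1$ by assumption, and $\psi_j=-e_j$.
\item If $j\in P$ and $l_j=1$, then $\psi_j=2\min\{e_j,1\}-e_j$.
\item If $j\in P$ and $l_j=2$, then $\psi_j=2-e_j$. This includes $d_j=0$, where
both sides vanish.
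\end{itemize}
Each of these functions changes by exactly $1$ when $e_j$ changes by $1$. Hence
$2\kappa$ changes by at most the $\ell_1$-distance between the profiles.
\end{proof}

Call a point of $X$ \emph{supported} if it minimizes
$w^{\top}x+r^{\top}z+\lambda\kappa(z)$ over $X$ for some $\lambda\ge0$.

\begin{myclaim}\label{c:step}
Let $p$ be a supported point with $\kappa=m$, and suppose that some point of $X$
has $\kappa<m$. Then $p$ has a neighbor with $\kappa=m-1$, and every cheapest
such neighbor is supported.
\end{myclaim}
\begin{proof}
The multipliers $\lambda\ge0$ for which $p$ is optimal form a closed interval.
It is bounded because some point has smaller $\kappa$. Let $\lambda^*$ be its
right end, and let $\varepsilon>0$.

The point $p$ is not optimal for $\lambda^*+\varepsilon$. Adding
$\lambda^*+\varepsilon$ to the penalties on $P$ keeps them nonnegative. By
Claim~\ref{c:improve}, $p$ has a neighbor $p'$ that is better for this
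multiplier.

As $X$ is finite, we may take $\varepsilon$ so small that every such $p'$ is
optimal for $\lambda^*$. Then $p'$ has smaller $\kappa$, which equals $m-1$ by
Claim~\ref{c:lip}. Any point with $\kappa=m-1$ that costs no more than $p'$ is
also optimal for $\lambda^*$.
\end{proof}

We now complete the proof. Compute an optimum of \eqref{obj}--\eqref{sup}, which
is a supported point. If it satisfies \eqref{card}, we are done. Otherwise move
repeatedly to a cheapest neighbor whose $\kappa$ is smaller by one, until
$\kappa=k$.

There are at most $|P|$ moves. Each move examines $O((|V_1|+|V_2|)^2)$ profiles.
A cheapest point with a given profile is found by restricting every degree set
of $\Gamma$ to one level and solving a weighted factor problem. So the procedure
is polynomial.

If it stops with $\kappa>k$, then by Claim~\ref{c:step} no point of $X$ has
smaller $\kappa$, and the linear program is infeasible. Otherwise it reaches a
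point with $\kappa=k$ that has some cost $c$ and is supported by some
$\lambda\ge0$. Every $(x,z)\in\operatorname{conv}(X)$ with $\kappa(z)\le k$ then
satisfies
\[
w^{\top}x+r^{\top}z\ \ge\ c+\lambda\bigl(k-\kappa(z)\bigr)\ \ge\ c .
\]
This proves Theorem~\ref{integral}. \qed

\section{Proof of Theorem~\ref{main}}

\subsection{Cases (i), (ii) and (iii)}

\emph{Case (i).} We use the usual reduction from exact cover by $l$-element
sets, which is NP-hard for every fixed $l\ge3$ (compare~\cite{DDK15,ACGMM}).
Elements become unit suppliers. Each set becomes a market with lower quota $l$,
adjacent to its elements. Take $w=-1$, $r=0$ and $k=|V_2|$. The optimum is
$-|V_1|$ exactly when an exact cover exists.

\medskip
\emph{Case (ii).} If $\cO$ contains no pair with $l=2$, apply
Theorem~\ref{integral}.

Otherwise every $j\in P$ has $l_j=1$, and so has exactly one slack edge
designated to carry the penalty $r_j$. Detach this edge from $j'$ and attach it
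to a new vertex, common to all $j\in P$, with degree set $\{0,\dots,k\}$. Give
$j'$ the degree set $\{0,\dots,u_j-1\}$. A rejected priority market must use the
moved edge, and a served one can avoid it. Hence a minimum cost factor solves
the constrained problem. No degree set has a long gap.

\medskip
\emph{Case (iii).} Here every degree set of $\Gamma$ is an interval or equals
$\{0,2\}$. For each $j\in P$, color red one of the $l_j$ slack edges that carry
its penalty. A rejected market must use this edge, and a served market can avoid
it. So the problem is to find a minimum cost factor with at most $k$ red edges.
The gadgets of~\cite{Schrijver} reduce this to CCM, much as in~\cite{DDK14}.

Conversely, take an instance of CCM with $n$ vertices, where $n$ is even, and
with $\beta$ edges that are not red. Make each vertex a unit supplier. Make each
edge a $(2,2)$ market adjacent to its two ends, and put it in $P$ if it is not
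red. A perfect matching has at most $k$ red edges exactly when it leaves at most
$\beta-n/2+k$ priority markets unused, so we take this number as the bound.

Charge the weight of each edge to one of its two arcs, and set $r=0$. Finally
subtract from every arc cost a number greater than twice the sum of the absolute
weights. An optimal solution then uses all suppliers whenever this is feasible,
and in that event it is an optimal solution of CCM.

\subsection{Case (iv)}\label{sec:hard}

We reduce from the following problem.

\begin{definition}[Network]
A \emph{network} is a loopless multigraph whose nodes have degree $2$ or $3$.
Each edge has a finite alphabet. Each node has an explicit list of
\emph{admissible tuples}, each giving one symbol to every incident edge. The
network is \emph{satisfiable} if one symbol can be chosen for each edge so that
every node sees an admissible tuple. We write $t$ for the number of edges and
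$L$ for the total number of symbols and tuples.
\end{definition}

\begin{proposition}\label{net}
\begin{enumerate}
\item[(a)] The question whether a graph has a clique on $q\ge3$ vertices reduces
in polynomial time to the satisfiability of a network with $t=O(q^2)$.
\item[(b)] A 3-CNF formula with $\nu$ clauses reduces, in time
$2^{O(\sqrt{\nu\log\nu})}$, to a network with $2^tL=2^{O(\sqrt{\nu\log\nu})}$.
\end{enumerate}
\end{proposition}

This follows the arguments of~\cite{Marx,CDNW}. A proof is given in Appendix~A.

\begin{myclaim}\label{c:transfer}
Suppose that network satisfiability reduces to a problem $\Pi$ in time
polynomial in $2^tL$. Then $\Pi$ has no polynomial algorithm unless
$\mathrm{FPT}=\mathrm{W}[1]$, and no $N^{o(\log N/\log\log N)}$ algorithm unless
ETH fails.
\end{myclaim}
\begin{proof}
By Proposition~\ref{net}(a), a polynomial algorithm would find a $q$-clique in
an $n$-vertex graph in time $2^{O(q^2)}n^{O(1)}$. This problem is
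$\mathrm{W}[1]$-complete~\cite{DF}.

In Proposition~\ref{net}(b) we obtain $\log N=O(\sqrt{\nu\log\nu})$, and hence
$(\log N)^2/\log\log N=O(\nu)$. The second kind of algorithm would decide the
formula in time $2^{o(\nu)}$. By the sparsification lemma~\cite{IPZ}, this
contradicts ETH.
\end{proof}

\begin{myclaim}\label{c:digits}
Let $c_0,\dots,c_{t-1}$ be nonnegative integers, and put $W=t2^t$. Each of the
following conditions implies $c_0=\dots=c_{t-1}=1$:
\begin{enumerate}
\item[(a)] $\sum_ec_e2^e=2^t-1$ and $\sum_ec_e\le t$;
\item[(b)] $\sum_ec_e(W+2^e)=tW+2^t-1$.
\end{enumerate}
\end{myclaim}
\begin{proof}
(a) Whenever a power of two occurs twice, replace the two copies by the next
power. Each replacement lowers the number of terms. The process ends at the
binary expansion of $2^t-1$, which has $t$ terms. So no replacement took place.

(b) If $\sum_ec_e>t$, the left side is at least $(t+1)W$, which is too large. If
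$\sum_ec_e<t$, it is at most $(t-1)(W+2^{t-1})<tW$, which is too small. Hence
$\sum_ec_e=t$, and (a) applies.
\end{proof}

Take a network and number its edges $0,\dots,t-1$. We construct an instance of
$\CC(\cI,\cO)$ in which all supplies are $1$ and $r=0$.

\begin{enumerate}
\item \emph{Ports.} For each network edge $e=vv'$ and each symbol $a$ of $e$,
create two suppliers $(v,e,a)$ and $(v',e,a)$.

\item \emph{Tuple markets.} Fix a pair $(2,u)\in\cI\cup\cO$ with $u\ge3$. For
each node $v$ and each admissible tuple $(a_e)_{e\ni v}$, create a market with
these quotas, adjacent to the ports $(v,e,a_e)$. These markets belong to $P$ if
the pair lies in $\cI$, and not otherwise. Let $S$ be one more than their
number.

\item \emph{Chains.} For each $e=vv'$ and each symbol $a$ of $e$, put
$h=S\,2^e$. Form a sequence of suppliers $p_0,p_1,\dots,p_{2h-1}$, where
$p_0=(v,e,a)$, $p_{2h-1}=(v',e,a)$, and the others are new. For
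$1\le m\le2h-1$, the $m$th \emph{link} is a market with lower quota $2$ that is
adjacent only to $p_{m-1}$ and $p_m$. The $h$ odd links belong to $P$ and take
their quotas from $\cI$. The even links lie outside $P$ and take their quotas
from $\cO$.

\item \emph{Profits.} Put $b_e=(t+1)2^e-1$, and choose one end $v$ of each edge
$e$. A unit sent from a port $(v,e,a)$ at this end to a tuple market earns the
\emph{bonus} $b_e$. In addition, every unit shipped anywhere earns
$M=1+\sum_{e}\sum_{a}b_e$, where $a$ ranges over the symbols of $e$. Costs are
the negatives of these profits.

\item \emph{Bound.} Put $k=S\,2^t-1$.
\end{enumerate}
The construction takes time polynomial in $2^tL$, even with the costs written in
unary.

Call a point of $X$ \emph{saturating} if every supplier ships its unit. A served
link takes both adjacent units. In a saturating point, each inner supplier of a
chain feeds exactly one of its two links, so served and rejected links
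alternate. A chain is therefore in one of two states.
\begin{itemize}
\item It is \emph{closed} if all odd links are served. Its two ports then ship
to these links.
\item It is \emph{open} if all odd links are rejected. Its two ports then ship
to tuple markets.
\end{itemize}
Let $c_e$ be the number of open chains of the edge $e$, and put
$\sigma=\sum_ec_e2^e$.

\begin{myclaim}\label{c:count}
A saturating point satisfies \eqref{card} if and only if $\sigma\le2^t-1$. Its
total bonus is $(t+1)\sigma-\sum_ec_e$.
\end{myclaim}
\begin{proof}
Exactly $S\sigma$ priority links are rejected, and at most $S-1$ tuple markets
are rejected. Thus $S\sigma\le\kappa\le S\sigma+S-1$, which gives the first
assertion. Each open chain of $e$ earns $b_e$ once, and closed chains earn no
bonus. This gives the second.
\end{proof}

\begin{myclaim}\label{c:sat}
The network is satisfiable if and only if there is a saturating point with
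$c_e=1$ for all $e$.
\end{myclaim}
\begin{proof}
Given a satisfying choice of symbols, open the chains of the chosen symbols and
close all others. At each node serve the market of the tuple that occurs there.
It receives $2$ or $3$ units, which its quotas allow.

Conversely, give each edge the symbol of its unique open chain. At a node $v$,
exactly one port for each incident edge ships to a tuple market of $v$. These
markets therefore receive $2$ or $3$ units in total. Each served market takes at
least $2$ units, so a single market receives them all. Its tuple consists of the
chosen symbols.
\end{proof}

\begin{myclaim}\label{c:threshold}
The network is satisfiable if and only if some point of $X$ satisfying
\eqref{card} has profit at least
\[
M|V_1|+(t+1)(2^t-1)-t .
\]
\end{myclaim}
\begin{proof}
By Claim~\ref{c:count}, a saturating point with all $c_e=1$ satisfies
\eqref{card} and has exactly this profit. Claim~\ref{c:sat} then gives one
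direction.

Now take a feasible point with at least this profit. The total bonus of any
point is less than $M$, so the point is saturating. By Claim~\ref{c:count},
$\sigma\le2^t-1$. If $\sigma\le2^t-2$, the bonus is at most
$(t+1)(2^t-1)-(t+1)$, which is too small. Hence $\sigma=2^t-1$, and the profit
bound gives $\sum_ec_e\le t$. Claim~\ref{c:digits}(a) shows that all $c_e=1$,
and Claim~\ref{c:sat} applies.
\end{proof}

Claims~\ref{c:transfer} and~\ref{c:threshold} prove case (iv), and with it
Theorem~\ref{main}. \qed

\section{Proofs of Theorem~\ref{exact} and Corollary~\ref{budget}}

\begin{proof}[Proof of Theorem~\ref{exact}]
For (a), exact matching is the case in which every degree set is $\{1\}$. The
gadgets of~\cite{Schrijver} give the reverse reduction.

For the other two parts, note that a pendant vertex with degree set $\{1\}$
forces its edge into every factor. Attaching $b$ such vertices to a vertex with
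degree set $B$ leaves the condition $b+m\in B$ on the number $m$ of its other
edges that are used.

For (b), let $b$ and $b+g$ be consecutive elements of a member of $\cB$, with
$g\ge3$. A vertex with $b$ pendant neighbors and $g$ further edges uses all of
these edges or none. Representing elements by vertices with degree set $\{1\}$,
we obtain a reduction from exact cover by $g$-element sets.

For (c), some $B\in\cB$ has consecutive differences equal to both $1$ and $2$,
and no others. So it has three consecutive elements of the form $b,b+2,b+3$ or
$b,b+1,b+3$. Take a vertex with degree set $B$, $b$ pendant neighbors and three
further edges.
\begin{itemize}
\item In the first case, it uses $0$, $2$ or $3$ of these edges.
\item In the second case, it uses $0$, $1$ or $3$ of them. Subdivide each by a
vertex with degree set $\{1\}$. Then $3$, $2$ or $0$ of the outer halves are
used.
\end{itemize}
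In both cases we have a gadget with three outgoing edges, of which exactly the
subsets of size $0$, $2$ or $3$ can be used.

Now repeat the construction of Section~\ref{sec:hard}, without profits. Every
supplier becomes a vertex with degree set $\{1\}$. Every link, and every tuple
market at a node of degree $2$, becomes an edge joining its two suppliers. Every
tuple market at a node of degree $3$ becomes a copy of the gadget. For the
chains of $e$ take $h=W+2^e+1$, where $W=t2^t$, and color the $h-1$ even links
red.

Factors now correspond to saturating points, and a factor has
$\sum_ec_e(W+2^e)$ red edges. Put $k=tW+2^t-1$. By Claims~\ref{c:digits}(b)
and~\ref{c:sat}, a factor with exactly $k$ red edges exists if and only if the
network is satisfiable. The reduction takes time polynomial in $2^tL$, and $k$
depends only on $t$. Proposition~\ref{net}(a) gives $\mathrm{W}[1]$-hardness,
and Claim~\ref{c:transfer} gives the bound under ETH.
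\end{proof}

\begin{proof}[Proof of Corollary~\ref{budget}]
Given a network, create a vertex for each admissible tuple at each node, and a
vertex for each symbol of each edge. Join each tuple to the symbols that it
contains. Label each new edge by the corresponding incidence between a node and
an edge of the network. There are $T=2t$ labels, which we number
$0,\dots,T-1$.

An edge with label $m$ has both profit and cost $T2^T+2^m$. The budget is
$\tau=T^22^T+2^T-1$. By Claim~\ref{c:digits}(b), a subgraph has profit exactly
$\tau$ if and only if it uses each label once.

Suppose that such a subgraph has no vertex of degree $1$. The two edges
belonging to a network edge must then meet at one symbol. The two or three edges
belonging to a node must meet at one tuple. So the network is satisfiable.
Conversely, a satisfying choice of symbols gives such a subgraph, with all
degrees in $\{0,2,3\}$.

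An efficient PTAS with $\varepsilon=1/(2\tau)$ would decide whether the optimum
equals $\tau$. Since $\tau$ depends only on $t$, Proposition~\ref{net}(a) would
then give $\mathrm{FPT}=\mathrm{W}[1]$.
\end{proof}

\section*{Appendix A}

\begin{proof}[Proof of Proposition~\ref{net}]
We may allow nodes of any degree $D\ge2$. If $D\ge4$, replace the node by a path
of $D$ nodes, each keeping one of its edges. The alphabet of each path edge is
the list of the old node. A new node admits the tuples in which its path edges
carry the same list entry and its old edge carries the symbol prescribed by that
entry. This preserves satisfiability. It multiplies $t$ by at most $3$, and $L$
by at most a constant times the maximum degree.

(a) Create a node for each $a\in\{1,\dots,q\}$. For each pair $\{a,b\}$, create
a node joined to $a$ and $b$. Every alphabet is the vertex set of the given
graph. Node $a$ admits the constant tuples, and node $\{a,b\}$ admits the pairs
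of adjacent vertices. The network is satisfiable exactly when the graph has a
$q$-clique, and it has $q(q-1)$ edges.

(b) Replace each variable by one copy per occurrence, and link the copies by a
cycle of implications. We may thus assume that there are $O(\nu)$ variables and
clauses, and that each variable occurs at most three times.

Let $q\ge2$ be a power of two with $q=\Theta(\sqrt{\nu/\log\nu})$. Divide the
variables into $q$ blocks and the clauses into $q$ blocks, each of size
$O(\nu/q)$. The occurrences form a bipartite multigraph between the two kinds of
blocks, with maximum degree $\Delta=O(\nu/q)$. By K\H{o}nig's theorem it is a
union of $\Delta$ matchings.

The Bene\v{s} graph has $q$ inputs, $q$ outputs and $O(q\log q)$ nodes, each of
degree $2$ or $4$. Any matching of inputs to outputs can be routed in it by
node-disjoint paths, in polynomial time~\cite{Lei}. Identify the variable blocks
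with the inputs and the clause blocks with the outputs, and route all $\Delta$
matchings. Every occurrence gets a path, and every node lies on at most $\Delta$
paths.

A symbol of an edge consists of one bit for each path through that edge. The
admissible tuples are defined as follows.
\begin{itemize}
\item An input requires equal bits for all occurrences of the same variable.
\item An inner node requires each path to carry the same bit on both of its
edges at that node.
\item An output requires its clauses to be satisfied by the arriving bits.
\end{itemize}
This network is satisfiable exactly when the formula is. Every alphabet and list
has at most $2^{\Delta}$ entries. Hence
\[
\log(2^tL)=O(q\log q+\nu/q)=O(\sqrt{\nu\log\nu}),
\]
and the construction takes time $2^{O(\sqrt{\nu\log\nu})}$.
\end{proof}

\end{document}
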